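# Laplacian Maximum Likelihood Source Localization: An $O(n^{1/4})$ Approximation with Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well Maximum Likelihood (ML) localization of a source in $\mathbb R^n$ can be approximated from $m$ positive range measurements under Laplacian noise. Accuracy is the worst-case ratio between the attained and the optimal sum of absolute residuals. Oğuz-Ekim et al. proposed the SL-$\ell_1$ algorithms, which treat this cost as a reweighted Gaussian one. We show that their alternating and simplified semidefinite versions can have ratio $\Omega(\sqrt m)$, even in the plane. We then give a semidefinite method with ratio at most $37n^{1/4}$, for any number and placement of anchors. Two lower bounds limit further progress as $n$ grows. Unconditionally, second-order relaxations in the ranges and the inner products of bearings have a gap of $\Omega((n/\log n)^{1/4})$, even with all valid constraints on up to $\frac17\sqrt{n/\log n}$ anchors at a time. Under a published hardness hypothesis for negatively spiked sparse PCA, no polynomial-time algorithm has ratio $n^{1/4-\varepsilon}$ for any fixed $\varepsilon>0$.

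## I. Introduction

Ranges measured between a source and a set of anchors often include a few gross errors. A common remedy is to model the noise as Laplacian, so that the ML estimate minimizes a sum of absolute range residuals. This cost is neither convex nor smooth, and in practice it is minimized approximately.

For Gaussian noise, the available tools include semidefinite relaxation [1], [2] and globally solvable least-squares formulations in the squared ranges [3], [4]. Oğuz-Ekim, Gomes, Xavier, Stošić and Oliveira [1] gave a Gaussian relaxation, SLNN, that applies in any dimension. Extending the planar work [5], they handled Laplacian noise by optimizing weights in the Gaussian cost. This led to three versions of SL-$\ell_1$, called AD, MD and SD. These were assessed by simulation, which leaves open both their worst-case accuracy and the best accuracy that any efficient method can guarantee.

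The second question is closely tied to minimizing $\|\mathbf Vu\|_1$ over unit vectors $u\in\mathbb R^n$. That problem is the hyperplane case of robust subspace approximation [6], and it includes the $\ell_1/\ell_2$ distortion of a subspace, for which worst-case inapproximability was recently established [7]. The best earlier ratio in terms of $n$ that we know of is $O(\sqrt{n/\log n})$, from algorithms for radii of convex bodies [8]. To our knowledge, the optimal exponent had not been identified for either problem.

This paper makes four contributions:

1. We construct instances, in every dimension, on which SL-$\ell_1$ AD and SD have ratio at least $\sqrt m/5$ (Theorem 1).
2. We introduce Source Localization from Pairwise Products (SLPP), which has ratio at most $37n^{1/4}$ for all positive ranges (Theorem 2). The same rounding gives ratio $(3n)^{1/4}$ for the hyperplane problem.
3. We prove a gap of $\Omega((n/\log n)^{1/4})$ for second-order relaxations tightened by all constraints on at most $\frac17\sqrt{n/\log n}$ anchors (Theorem 3). These relaxations contain the matrix variables of SLNN and SD.
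4. We show that the exponent $1/4$ is optimal for polynomial-time algorithms, assuming the sparse PCA hypothesis of Buhai, Ding and Tiegel [9] (Theorem 4).

Several ingredients have earlier sources. Lifting a squared $\ell_1$ norm to an entrywise matrix norm comes from sparse PCA [10], and weighted squared ranges appear in [4]. Our rounding lemma is a constructive form of the tensorization of hypercontractive norms [11]. It tests a short list of directions, as Hopkins and Tiegel do for $2\to q$ norms [12]. The link between distortion and planted sparse vectors is known [13], [14], and [15] gives a lower bound for a basic semidefinite relaxation of negatively spiked PCA. Combining a semidefinite constraint with local distributions follows [16].

Section II sets up the problem, and Section III examines SL-$\ell_1$. Section IV develops SLPP, Section V presents the two general lower bounds, and Section VI concludes. The longer proofs are in the appendices.

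We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries of a vector or matrix. The coordinate vectors are $e_1,e_2,\dots$, the all-ones vector is $\mathbf 1$, the convex hull is $\mathrm{co}$, and $s_+=\max(s,0)$.

## II. Problem Formulation

Given anchors $a_1,\dots,a_m\in\mathbb R^n$ and ranges $r_i>0$, put $d_i(x)=\|x-a_i\|$ and $\varrho_i(x)=|d_i(x)-r_i|$. Under i.i.d. Laplacian noise, an ML estimate $x^*$ minimizes

$$f(x)=\sum_{i=1}^m\varrho_i(x).\tag{1}$$

We write $f^*=f(x^*)$. An estimate $\hat x$ has *ratio* at most $\alpha$ if $f(\hat x)\le\alpha f^*$.

For a matrix $\mathbf V$ with rows $v_i^T$, define

$$\mu(\mathbf V)=\min_{\|u\|=1}\|\mathbf Vu\|_1.\tag{2}$$

The following lemma realizes (2) as the localization of a source outside a symmetric array.

**Lemma 1.** *Suppose $\|v_i\|\le1$ for all $i$. Place two anchors at $\pm v_i/2$, both with range $(1+\|v_i\|^2/4)^{1/2}$. At any unit vector $x$, their two residuals sum to at most $|v_i^Tx|$. Moreover, $\mu(\mathbf V)/2\le f^*\le\mu(\mathbf V)$.*

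*Proof.* Fix a pair $\pm v/2$, with distances $d_\pm$ and range $r$. Its cost is at least
$$|d_+-d_-|=\frac{2|v^Tx|}{d_++d_-}.$$
If $\|x\|=1$, then $r$ lies between $d_+$ and $d_-$, so equality holds. Since $d_++d_-\ge2$, the upper bounds follow.

If $\|x\|\ge1/2$, then $d_++d_-\le4\|x\|$, and the pair costs at least $|v^Tx|/(2\|x\|)$. If $\|x\|<1/2$, then $d_++d_-\le\sqrt2$, and the pair costs at least $2-\sqrt2>\|v\|/2$. Summing over pairs gives $f(x)\ge\mu(\mathbf V)/2$ in both cases. ∎

## III. Limits of Reweighting: SL-$\ell_1$

The algorithms of [1] start from the identity $f(x)^2=\inf\sum_i\varrho_i(x)^2/\lambda_i$, where the $\lambda_i$ are positive and sum to one. They introduce points $y_i=a_i+r_iu_i$ with unit bearings $u_i$, and recover the source as

$$\hat x=\frac{\sum_iy_i/\lambda_i}{\sum_i1/\lambda_i}.\tag{3}$$

The alternating version, AD, begins with equal weights. It solves the weighted Gaussian problem by SLNN, resets $\lambda_i\propto\varrho_i(\hat x)$, and repeats. The simplified version, SD, solves

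$$\begin{array}{ll}\text{minimize}&t\\ \text{subject to}&\mathrm{diag}(\beta)+t\sigma\mathbf 1\mathbf 1^T\succeq[\mathbf A\ \ \mathbf R]\,\mathbf W\,[\mathbf A\ \ \mathbf R]^T,\\&\beta_i>0,\quad\mathbf 1^T\beta=t.\end{array}\tag{4}$$

Here $\mathbf A$ has rows $a_i^T$, $\mathbf R=\mathrm{diag}(r_i)$, and $\sigma$ is a large constant. The variable $\mathbf W\succeq0$ has unit diagonal and leading block $\mathbf I_n$. It relaxes the Gram matrix of $e_1,\dots,e_n,u_1,\dots,u_m$. The estimate is (3) with $\lambda=\beta/t$ and with the $u_i$ extracted from $\mathbf W$. We use only that the extracted vectors satisfy $\|u_i\|\le1$.

**Theorem 1.** *In every dimension and for infinitely many $m$, each of AD and SD has ratio at least $\sqrt m/5$ on some instance. For AD this remains true if the Gaussian subproblems are solved exactly. For SD it holds for every $\sigma\ge0$, even if $\mathbf W$ is confined to the convex hull of its unrelaxed values.*

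*Proof for AD.* Let $k\ge2$, $m=2k+2$ and $\delta=(8k)^{-1/2}$. Use

- $k$ anchors at $\delta e_1$ with range $1-\delta$;
- $k$ anchors at $-\delta e_1$ with range $1+\delta$;
- two anchors at $(-1\pm4\delta)e_1$ with range $2\delta$.

The first $2k$ ranges are exact for the source $e_1$, so $f^*\le f(e_1)<4$. At $\hat x=-e_1$, every absolute residual equals $2\delta$.

Put $\hat d_i=d_i(\hat x)$ and $c_i=1-r_i/\hat d_i$. Then $\sum_ic_i(\hat x-a_i)=0$ and $\sum_ic_i=1-4k\delta^2/(1-\delta^2)>0$. Summing the identity
$$(d_i-r_i)^2-(\hat d_i-r_i)^2=c_i(d_i^2-\hat d_i^2)+\frac{r_i}{\hat d_i}(d_i-\hat d_i)^2$$
shows that the Gaussian cost at $x$ exceeds that at $\hat x$ by at least $(\sum_ic_i)\|x-\hat x\|^2$. Thus $\hat x$ is the unique Gaussian minimizer, whatever the ambient dimension.

Every $m\times m$ positive semidefinite matrix with unit diagonal is a Gram matrix of unit vectors in $\mathbb R^{m+n}$. By its derivation in [1, Sec. IV], SLNN therefore solves the Gaussian problem exactly in that larger space. Its solution here is the Gram matrix of the bearings $\pm e_1$ of $\hat x$, which factors without loss, so SLNN returns $\hat x$.

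Equal residuals leave the weights unchanged, and AD stops at $\hat x$. Its ratio is at least $2\delta m/4\ge\sqrt m/4$. ∎

*Proof for SD.* Let $k\ge4$ be a square, $K=2\sqrt k$ and $\delta=1/(8k)$. Put all $m=k+K$ anchors at the origin. Give $k$ of them range $1$, and give the others, indexed by $O$, range $\delta$. Then $f^*\le f(e_1)\le K$.

The matrix $\mathbf W=\mathbf I$ is the average of the unrelaxed matrices with independent random bearings $\pm e_1$. It is feasible with $\beta_i=r_i^2$, so any optimal solution has $t\le k+K\delta^2$.

Let $H=(\sum_{i\in O}1/\beta_i)^{-1}$. For $j\notin O$, test the matrix inequality in (4) on $e_j-\sum_{i\in O}(H/\beta_i)e_i$, which is orthogonal to $\mathbf 1$. The right side of that inequality is a Gram matrix of vectors with lengths $r_i$, so
$$\beta_j+H\ge(1-\delta)^2\ge1-2\delta.$$
Cauchy–Schwarz gives $\sum_{i\in O}\beta_i\ge K^2H=4kH$. Hence
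$$k+K\delta^2\ge t\ge k(1-2\delta)+3kH,$$
which implies $H\le\delta$ and $\beta_j\ge1/2$ for $j\notin O$.

The anchors outside $O$ thus carry at most a fraction $2kH\le1/4$ of the weight in (3). It follows that $\|\hat x\|\le1/4+\delta\le3/8$ and $f(\hat x)\ge5k/8$. Since $m\le2k$, the ratio is at least $5\sqrt k/16\ge\sqrt m/5$. ∎

## IV. Source Localization from Pairwise Products: SLPP

### A. Passing to Squared Ranges

Let $z(x)=(1,x^T,\|x\|^2)^T$. For positive weights $w_i$, let $\mathbf B$ have rows $b_i^T=(\|a_i\|^2-r_i^2,\,-2a_i^T,\,1)/w_i$, and define

$$g_w(x)=\sum_i\frac{|d_i(x)^2-r_i^2|}{w_i}=\|\mathbf Bz(x)\|_1,\qquad\kappa_w=\sum_i\Big(\frac{w_i}4-2r_i\Big)_+.$$

Put $r_{\min}=\min_ir_i$ and $\Delta=2r_1+f(a_1)$. Let $\mathcal W$ be the list of weight vectors

$$w_i=r_i+\|a_i-a_j\|+\delta,\tag{5}$$

where $j\in\{1,\dots,m\}$ and $\delta$ runs through $r_{\min},2r_{\min},4r_{\min},\dots$ up to $2\Delta$.

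**Lemma 2.** *For all positive $w$ and all $x$, $f(x)\le12g_w(x)+\kappa_w$. For some $w\in\mathcal W$, both $g_w(x^*)\le f^*$ and $\kappa_w\le f^*$.*

*Proof.* If $d_i+r_i\ge w_i/12$, then $\varrho_i\le12|d_i^2-r_i^2|/w_i$. Otherwise $r_i<w_i/12$ and $\varrho_i<w_i/12<w_i/4-2r_i$. This proves the first claim.

Let $D_i=d_i(x^*)+r_i$, and choose $j$ minimizing $D_j$. Since $r_{\min}\le D_j\le D_1\le\Delta$, the list contains a $\delta\in[D_j,2D_j]$. The triangle inequality gives
$$D_i\le w_i\le D_i+d_j(x^*)+2D_j\le4D_i-r_{\min}.\tag{6}$$
So the $i$th terms of $g_w(x^*)$ and of $\kappa_w$ are each at most $\varrho_i(x^*)$. ∎

### B. The Relaxation

Like [1], we square the cost. We then expand it into products of pairs of residuals:
$$g_w(x)^2=\|\mathbf Bz(x)z(x)^T\mathbf B^T\|_1.$$
Let $\mathbf T$ be the $n\times(n+2)$ matrix that selects the middle $n$ coordinates. Replacing $zz^T$ by a matrix variable gives the semidefinite program

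$$\begin{array}{ll}\text{minimize}&\|\mathbf B\mathbf Z\mathbf B^T\|_1\\ \text{subject to}&\mathbf Z\succeq0,\quad Z_{11}=1,\quad\mathrm{tr}(\mathbf T\mathbf Z\mathbf T^T)=Z_{1,n+2},\quad\mathrm{tr}\,\mathbf Z\le\Gamma.\end{array}\tag{7}$$

The bound $\Gamma=4(1+(\|a_1\|+\Delta)^2)^2$ makes the feasible set compact while keeping $z(x^*)z(x^*)^T$ feasible. Write $\nu_w^2$ for the optimal value, with $\nu_w\ge0$. Then $\nu_w\le g_w(x^*)$.

### C. Rounding the Relaxed Solution

Fix a list $\mathcal G$ of $O(n^2)$ vectors in $\{\pm1\}^n$ whose coordinates are unbiased and four-wise independent under the uniform distribution on the list. Such a list can be constructed in polynomial time [17].

**Lemma 3.** *Let $\mathbf B$ be any matrix with rows $b_i^T$, let $\mathbf T$ be any matrix with $n$ rows, and let $\mathbf C\succeq0$ satisfy $\tau=\mathrm{tr}(\mathbf T\mathbf C\mathbf T^T)>0$. One of the vectors $\mathbf Cb_i$ or $\mathbf C\mathbf T^Tg$, $g\in\mathcal G$, has a multiple $h$ with*
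$$\|\mathbf Th\|^2=\tau,\qquad\|\mathbf Bh\|_1^2\le\sqrt{3n}\,\|\mathbf B\mathbf C\mathbf B^T\|_1.$$

*Proof.* Put $\mathbf S=\mathbf T\mathbf C\mathbf T^T$ and take $g$ uniform on $\mathcal G$. Then $\mathbb E\|\mathbf Sg\|^2=\|\mathbf S\|_F^2$ and
$$\mathbb E\|\mathbf Sg\|^4\le(\mathrm{tr}\,\mathbf S^2)^2+2\|\mathbf S^2\|_F^2\le3\|\mathbf S\|_F^4.$$
Hölder's inequality gives $\mathbb E\|\mathbf Sg\|\ge\|\mathbf S\|_F/\sqrt3\ge\tau/\sqrt{3n}$. In particular, some candidate has $\mathbf Th\ne0$.

Let $\gamma$ be the least value of $\|\mathbf Bh\|_1/\|\mathbf Th\|$ among such candidates. Then $\gamma\|\mathbf Th\|\le\|\mathbf Bh\|_1$ for every candidate. Applying this to the two families gives
$$\gamma\,\mathbb E\|\mathbf Sg\|\le\sum_i\mathbb E|g^T\mathbf T\mathbf Cb_i|\le\sum_i\|\mathbf T\mathbf Cb_i\|,$$
$$\gamma\sum_i\|\mathbf T\mathbf Cb_i\|\le\sum_i\|\mathbf B\mathbf Cb_i\|_1=\|\mathbf B\mathbf C\mathbf B^T\|_1.$$
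Therefore $\gamma^2\tau\le\sqrt{3n}\,\|\mathbf B\mathbf C\mathbf B^T\|_1$. Rescale the best candidate. ∎

Now let $\mathbf Z$ be feasible in (7), with objective $\nu^2$. Write its first column as $\bar z=(1,\bar x^T,\bar s)^T$. The matrix $\mathbf C=\mathbf Z-\bar z\bar z^T$ is positive semidefinite, has zero first row, and has $\tau=\bar s-\|\bar x\|^2$. Testing $\mathbf B\mathbf Z\mathbf B^T\succeq\mathbf B\bar z\bar z^T\mathbf B^T$ on the sign vector of $\mathbf B\bar z$ gives $\|\mathbf B\bar z\|_1\le\nu$. Consequently $\|\mathbf B\mathbf C\mathbf B^T\|_1\le2\nu^2$.

If $\tau=0$, take $x_w=\bar x$, for which $g_w(x_w)\le\nu$. Otherwise take $h$ from Lemma 3, and note that $h_1=0$. The vector $\bar z+\theta h$ has the form $z(x)$ exactly when

$$\tau+\theta\,(h_{n+2}-2\bar x^T\mathbf Th)-\tau\theta^2=0.\tag{8}$$

The roots are real with product $-1$, so one has $|\theta|\le1$. For that root, $x_w=\bar x+\theta\mathbf Th$ satisfies

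$$g_w(x_w)\le\|\mathbf B\bar z\|_1+\|\mathbf Bh\|_1\le\big(1+(12n)^{1/4}\big)\nu\le3n^{1/4}\nu.\tag{9}$$

Table I collects the steps.

**Table I. The SLPP algorithm**

| Step | Operation |
|---|---|
| 1 | For each $w\in\mathcal W$, solve (7) and form $\bar z$, $\mathbf C$ and $\tau$. |
| 2 | If $\tau=0$, set $x_w=\bar x$. |
| 3 | Otherwise obtain $h$ from Lemma 3 and $\theta\in[-1,1]$ from (8), and set $x_w=\bar x+\theta\mathbf Th$. |
| 4 | Return the point $\hat x$ of least cost $f$ among the $x_w$, and the bound $L=\min_w\max(\nu_w,\kappa_w)$. |

**Theorem 2.** *For arbitrary anchors and positive ranges, SLPP satisfies*
$$L\le f^*\le f(\hat x)\le37n^{1/4}L.$$
*For rational data and $0<\eta<1$, a point of cost at most $37n^{1/4}f^*+\eta$ can be found deterministically in time polynomial in the input length and $\log(1/\eta)$.*

*Proof.* Lemma 2 gives $L\le f^*$. Together with (9), it gives $f(x_w)\le36n^{1/4}\nu_w+\kappa_w$ for every $w$. This proves the inequalities.

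The list $\mathcal W$ has polynomial length. We may replace $\Delta$ and $\Gamma$ by rational upper bounds, and (6) allows the weights to be rounded up by as much as $r_{\min}$. The feasible set of (7) is bounded and has an explicit relative interior point, the average of $z(x)z(x)^T$ over $x\in\{0,\pm e_1,\dots,\pm e_n\}$. The ellipsoid method therefore finds a feasible matrix within any prescribed additive tolerance in polynomial time [18]. The bound (9) holds for every feasible matrix. Finally, $f$ is $m$-Lipschitz, so the square roots in the rounding step need only polynomially many bits. ∎

For problem (2), minimize $\|\mathbf V\mathbf C\mathbf V^T\|_1$ over $\mathbf C\succeq0$ with trace one. The value is at most $\mu(\mathbf V)^2$. Lemma 3 with $\mathbf T=\mathbf I_n$ then returns a unit vector of cost at most $(3n)^{1/4}\mu(\mathbf V)$.

## V. Lower Bounds

### A. Relaxations with Local Constraints

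A relaxation is usually tightened by adding variables and valid inequalities, such as triangle inequalities or products of constraints. We allow all such constraints on $k$ anchors at once, regardless of their computational cost.

Let $\phi(x)$ be a finite vector of functions. It lists the entries of $z(x)$ and, for each anchor, any functions of $d_i(x)$, including $\varrho_i(x)$. Thus $f=c^T\phi$, where $c$ selects the entries $\varrho_i$. Let $\mathbf W(x)$ be the Gram matrix of
$$e_1,\dots,e_n,\ x,\ u_1(x),\dots,u_m(x),\qquad u_i(x)=\frac{x-a_i}{d_i(x)},$$
with $u_i(a_i)$ an arbitrary unit vector. For a set $I$ of anchors, the subscript $I$ deletes the entries attached to anchors outside $I$. The *$k$-local relaxation* of $(f^*)^2$ is

$$\begin{array}{ll}\text{minimize}&c^T\mathbf Mc\\ \text{subject to}&\mathbf M\succeq0,\quad\mathbf W\succeq0,\\&(\mathbf M_I,\mathbf W_I)\in\mathrm{co}\{(\phi_I(x)\phi_I(x)^T,\mathbf W_I(x)):x\in\mathbb R^n\}\quad\text{for all }|I|\le k.\end{array}\tag{10}$$

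For $k\ge2$, this is at least as tight as SD in the limit $\sigma\to\infty$. To see this, set $\beta_i=\sum_j\mathbf M(\varrho_i,\varrho_j)$, so that $\mathbf 1^T\beta=c^T\mathbf Mc$. The Gram matrix of the vectors $y_i-x$, computed from $\mathbf W$, has entries bounded in modulus by $\mathbf M(\varrho_i,\varrho_j)$. By diagonal dominance, the matrix inequality in (4) holds on $\mathbf 1^\perp$. After an arbitrarily small increase of $\beta$, it holds on the whole space for large $\sigma$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every sufficiently large $n$, some instance with $4n$ anchors has the following properties.*

1. *For every choice of $\phi$ and every $k\le\frac17\sqrt{n/\log n}$, the square root of the value of (10) is at most $C(\log n/n)^{1/4}f^*$.*
2. *The SLPP bound satisfies $L\le Cn^{-1/4}f^*$.*

The proof is in Appendix A. It builds moments that look, to every small group of anchors, like those of a source fitting almost all ranges exactly. Part 2 shows that the gap between $L$ and $f^*$ in Theorem 2 is sharp up to a constant.

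Theorem 3 does not cover higher-order moment relaxations, or the larger matrix of coordinate products used in SL-$\ell_1$ MD. The next result applies to every polynomial-time method, but it is conditional.

### B. Polynomial-Time Algorithms

Fix $0<\varepsilon\le0.1$, and put $s=\lceil\sqrt n\rceil$ and $N=\lfloor n^{1-\varepsilon}\rfloor$. Draw a unit vector $v\in\mathbb R^n$ with first entry $-s^{-1/2}$ and with $s-1$ further entries $\pm s^{-1/2}$, whose positions and signs are uniformly random.

**Hypothesis H.** *For each such $\varepsilon$, no randomized polynomial-time algorithm distinguishes, with success probability $1-o(1)$, between $N$ independent samples from $\mathcal N(0,\mathbf I_n)$ and $N$ independent samples from $\mathcal N(0,\mathbf I_n-\frac s{s+1}vv^T)$.*

This is a special case of [9, Assumption 1.4]. It is unproved, but [9] establishes it in the low-degree polynomial and statistical query models. See also [15].

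**Theorem 4.** *Assume Hypothesis H and fix $\varepsilon>0$. No randomized polynomial-time algorithm attains ratio $n^{1/4-\varepsilon}$ for (1) with probability at least $2/3$ on all instances of sufficiently large dimension $n$. This holds even with at most $4n$ anchors, all in the unit ball, and all ranges in $[1,2]$. The same ratio is impossible for (2).*

The proof is in Appendix B.

## VI. Conclusion

The AD and SD versions of SL-$\ell_1$ can lose a factor of order $\sqrt m$ in the Laplacian cost. Relaxing pairwise products of residuals removes the dependence on $m$ and gives ratio $O(n^{1/4})$, which is a constant in the plane and in space. The exponent $1/4$ cannot be lowered by the local relaxations of Theorem 3 or, under Hypothesis H, by any polynomial-time algorithm.

These results concern worst-case cost rather than average position error, and Theorems 3 and 4 concern growing dimension. It remains open whether the exponent $1/4$ follows from a worst-case complexity assumption.

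## Appendix A. Proof of Theorem 3

**The instance.** Let $v_1,\dots,v_n$ be the coordinate basis, and let $v_{n+1},\dots,v_{2n}$ be the rows of a Haar-random orthogonal matrix. Put $G_{ij}=v_i^Tv_j$. With probability tending to one, the following hold for absolute constants $c_1,c_2>0$:

- **(P1)** $\mu(\mathbf V)\ge c_1\sqrt n$.
- **(P2)** $|G_{ij}|\le3\sqrt{\log n/n}$ for $i\ne j$.
- **(P3)** The doubly stochastic matrix $\mathbf P=(G_{i,n+j}^2)_{i,j\le n}$ has norm at most $1-c_2$ on $\mathbf 1^\perp$.

Property (P1) is Kashin's theorem for a random rotation [19], [20]. Property (P2) follows from the spherical tail bound $\Pr(|G_{ij}|>t)\le2e^{-nt^2/2}$ and a union bound.

For (P3), each row of $\mathbf P$ is distributed as $(g_j^2/\|g\|^2)_j$ with $g$ standard Gaussian. Except with exponentially small probability, $\|g\|^2\le4n$ and at least $3n/4$ coordinates satisfy $|g_j|\ge0.2$. So, with high probability, any two rows share $n/2$ positions where both are at least $0.01/n$. Every entry of $\mathbf P\mathbf P^T$ is then at least $c_3/n$, with $c_3=5\cdot10^{-5}$. The symmetric matrix $\mathbf P\mathbf P^T-c_3\mathbf 1\mathbf 1^T/n$ is entrywise nonnegative with row sums $1-c_3$. Its norm is $1-c_3$, which proves (P3).

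Fix such bases and use the instance of Lemma 1, for which $f^*\ge c_1\sqrt n/2$. Set
$$s=\lceil3\sqrt{n\log n}\rceil,\qquad p=s/n,\qquad\alpha=s^{-1/2}.$$
Then $|G_{ij}|\le p$ for $i\ne j$, and $kp\le1/2$ for large $n$.

**A reference law.** Let $\xi\in\{0,1\}^{2n}$ indicate two independent uniformly random $s$-subsets, one of each basis. Independently, let $x$ be uniform on the unit sphere. For $i\ne j$, put $q_{ij}=\mathbb E\xi_i\xi_j$. Then $q_{ij}\le p^2$, with equality for indices in different bases.

**Local laws.** Fix $J\subset\{1,\dots,2n\}$ with $|J|\le k$. Draw $\zeta\in\{0,\pm\alpha\}^J$ with support

- $\{i,j\}$ with probability $q_{ij}$;
- $\{i\}$ with probability $p-\sum_{j\in J\setminus\{i\}}q_{ij}$;
- empty otherwise.

These probabilities are valid because $kp\le1/2$. Choose the signs symmetrically under $\zeta\mapsto-\zeta$. On a support $\{i,j\}$, give their product mean $G_{ij}/p\in[-1,1]$. Since $p\alpha^2=1/n$, and $G_{ij}=0$ for distinct vectors of one basis, we get $\mathbb E\zeta\zeta^T=\mathbf G_J/n$.

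Diagonal dominance gives $\mathbf G_J\succeq\mathbf I/2$, so $\zeta^T\mathbf G_J^{-1}\zeta\le4\alpha^2\le1$. Define
$$x=\mathbf V_J^T\mathbf G_J^{-1}\zeta+\big(1-\zeta^T\mathbf G_J^{-1}\zeta\big)^{1/2}\omega,$$
where $\omega$ is independent and uniform on the signed vectors of an orthonormal basis of $\ker\mathbf V_J$. For $i\in J$, let $\xi_i$ indicate $\zeta_i\ne0$. Then $\|x\|=1$ and $v_i^Tx=\zeta_i$.

If $\boldsymbol\Pi$ projects onto the span of the $v_i$, $i\in J$, then
$$\mathbb Exx^T=\frac{\boldsymbol\Pi}n+\Big(1-\frac{|J|}n\Big)\frac{\mathbf I-\boldsymbol\Pi}{n-|J|}=\frac{\mathbf I}n.$$
Symmetry gives $\mathbb Ex=\mathbb E\xi_ix=0$. By construction, $\mathbb E\xi_i=p$ and $\mathbb E\xi_i\xi_j=q_{ij}$. We have shown:

> $(*)$ The vector $(1,\xi_J,x)$ has the same second moments under the local law as under the reference law.

**The matrix $\mathbf M$.** On the support of a local law with $i\in J$, the distances to $\pm v_i/2$ are $(5/4\mp\zeta_i)^{1/2}$. Since $\zeta_i$ takes three values, any function of one of these distances is a unique linear combination of $1$, $\xi_i$ and $v_i^Tx$ there. The coefficients do not depend on $J$.

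Make these replacements in $\phi$, and replace $\|x\|^2$ by $1$. The result $\tilde\phi$ is affine in $(\xi,x)$. Define $\mathbf M=\mathbb E\tilde\phi\tilde\phi^T\succeq0$ under the reference law.

**The matrix $\mathbf W$.** Expand $1/d_i$ in the same way. On the local supports, each vector $\psi$ in the list defining $\mathbf W(x)$ takes the form $Sx+T$. Here $S$ is a scalar affine in $(\xi,x)$, and
$$T=g+\sum_i(\beta_i\xi_i+\gamma_i\,v_i^Tx)\,v_i$$
for a constant vector $g$ and constant coefficients $\beta_i,\gamma_i$. For a bearing, only the index of its own anchor pair appears in $S$ and $T$. Put $b=\sum_i\beta_iv_i$. Because $\xi_i\zeta_i=\zeta_i$ and $\zeta_i^2=\alpha^2\xi_i$, the inner product $\langle T,x\rangle$ agrees on those supports with
$$Q=(g+b)^Tx+\alpha^2\gamma^T\xi.$$

Under the reference law, define
$$\mathbf W(\psi,\psi')=\mathbb E\big[(S+Q)(S'+Q')+\langle T,T'\rangle-QQ'\big].$$
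The bracket is quadratic in $(\xi,x)$ and equals $\langle\psi,\psi'\rangle$ on the local supports. Given $I$, let $J$ index the pairs that meet $I$. By $(*)$, $(\mathbf M_I,\mathbf W_I)$ is the expectation of $(\phi_I\phi_I^T,\mathbf W_I(x))$ under that finitely supported local law. Hence all local constraints of (10) hold.

**Positivity of $\mathbf W$.** By bilinearity, it suffices to prove $\mathbb EQ^2\le\mathbb E\|T\|^2$ for arbitrary $g,\beta,\gamma$. Since $G_{ij}\,\mathrm{Cov}(\xi_i,\xi_j)=0$ for $i\ne j$,
$$\mathbb E\|T\|^2=\|g+pb\|^2+p(1-p)\|\beta\|^2+\frac1n\sum_{i,j}G_{ij}^2\gamma_i\gamma_j,$$
$$\mathbb EQ^2=\frac1n\|g+b\|^2+\alpha^4\,\mathbb E(\gamma^T\xi)^2.$$

From $\|b\|^2\le2\|\beta\|^2$ we get $\|g+b\|^2\le2\|g+pb\|^2+4\|\beta\|^2$. For large $n$, the first term of $\mathbb EQ^2$ is therefore at most the first two terms of $\mathbb E\|T\|^2$.

For the remaining terms, split $\gamma$ between the two bases as $(t_1\mathbf 1+\gamma',\,t_2\mathbf 1+\gamma'')$, with $\gamma',\gamma''\perp\mathbf 1$. Put $E=\|\gamma'\|^2+\|\gamma''\|^2$. Each random subset has exactly $s=\alpha^{-2}$ elements, so
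$$\alpha^4\,\mathbb E(\gamma^T\xi)^2\le(t_1+t_2)^2+\frac E{sn}.$$
By (P3),
$$\frac1n\sum_{i,j}G_{ij}^2\gamma_i\gamma_j=(t_1+t_2)^2+\frac{E+2\langle\gamma',\mathbf P\gamma''\rangle}n\ge(t_1+t_2)^2+\frac{c_2E}n.$$
As $1/s\le c_2$ for large $n$, we conclude that $\mathbf W\succeq0$.

**The objective.** On the local supports, the cost of pair $i$ is even in $\zeta_i$ and vanishes at $\zeta_i=0$. It therefore equals $\eta\xi_i$, where $\eta\le\alpha$ by Lemma 1. Under the reference law, $c^T\tilde\phi=2s\eta\le2\sqrt s$. Thus $c^T\mathbf Mc\le4s$, and comparison with $f^*\ge c_1\sqrt n/2$ proves Part 1.

For Part 2, all ranges equal $r=\sqrt5/2$. Taking $\delta=r$ in (5) gives $2\le w_i\le2r+1$, so $\kappa_w=0$. Let $\mathbf Z=\mathbb Ez(x)z(x)^T$ with $x$ uniform on the unit sphere, which is feasible in (7). On that sphere the squared-range residuals are $\mp v_i^Tx$. Hence
$$L^2\le\nu_w^2\le\frac1n\sum_{i,j}|G_{ij}|\le2+2\sqrt n,$$
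which proves Part 2. ∎

## Appendix B. Proof of Theorem 4

We may assume $\varepsilon\le0.1$. Let $\mathbf Y\in\mathbb R^{N\times n}$ have the samples $y_l^T$ as its rows, and set
$$\mathbf V=\frac1n\begin{bmatrix}\mathbf I_n\\(s/N)\mathbf Y\end{bmatrix}.$$
Under either distribution, all rows have norm at most one with probability $1-o(1)$. Lemma 1 then gives an instance with $2(n+N)\le4n$ anchors and with the stated geometry.

**Spiked samples.** The entries of $\mathbf Yv$ are independent $\mathcal N(0,1/(s+1))$ variables. Thus $\|\mathbf Yv\|_1\le N/\sqrt s$ with probability $1-o(1)$. Since $\|v\|_1=\sqrt s$,
$$f^*\le\mu(\mathbf V)\le\frac{2\sqrt s}n.\tag{11}$$

**Isotropic samples.** Let
$$X=\sup_{\|u\|_1\le1}\Big|\|\mathbf Yu\|_1-N\sqrt{2/\pi}\,\|u\|\Big|.$$
The symmetrization and contraction inequalities [21, Lemma 6.3 and Theorem 4.12] give, with independent random signs $\sigma_l$,
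$$\mathbb EX\le4\,\mathbb E\Big\|\sum_l\sigma_ly_l\Big\|_\infty\le4\sqrt{2N\log(2n)}.$$
By Markov's inequality, $X\le\sqrt N\log n$ with probability $1-o(1)$.

On that event, each unit vector $u$ satisfies either $\|u\|_1\ge\sqrt N/(4\log n)$ or
$$\frac sN\|\mathbf Yu\|_1\ge s\Big(\sqrt{2/\pi}-\frac14\Big)\ge\frac{\sqrt N}2.$$
Consequently
$$f^*\ge\frac{\mu(\mathbf V)}2\ge\frac{\sqrt N}{8n\log n}.\tag{12}$$

**The test.** Suppose an algorithm with ratio $n^{1/4-\varepsilon}$ exists. Run it $n$ times and keep the output of least cost. Declare the samples spiked if that cost is below half the last expression in (12).

For isotropic samples, (12) makes this test correct with probability $1-o(1)$. For spiked samples, (11) bounds the returned cost by $O(n^{-1/2-\varepsilon})$ with probability $1-o(1)$. This is below the threshold, whose order is $n^{-1/2-\varepsilon/2}/\log n$. Rounding the instance to $O(\log n)$ bits per number changes $f$ uniformly by at most $n^{-3}$, which affects neither conclusion. The test therefore contradicts Hypothesis H.

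The bounds on $\mu(\mathbf V)$ in (11) and (12) give the same contradiction for problem (2). ∎

## References

[1] P. Oğuz-Ekim, J. Gomes, J. Xavier, M. Stošić, and P. Oliveira, "Approximate maximum likelihood source localization from range measurements through convex relaxation," arXiv:1111.6755, 2011.

[2] K. W. Cheung, W.-K. Ma, and H. C. So, "Accurate approximation algorithm for TOA-based maximum likelihood mobile location using semidefinite programming," *ICASSP*, 2004.

[3] A. Beck, P. Stoica, and J. Li, "Exact and approximate solutions of source localization problems," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[4] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson, "Single-source localization as an eigenvalue problem," arXiv:2502.18135, 2025.

[5] P. Oğuz-Ekim, J. Gomes, J. Xavier, and P. Oliveira, "Robust localization of nodes and time-recursive tracking in sensor networks using noisy range measurements," *IEEE Trans. Signal Process.*, vol. 59, 2011.

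[6] K. L. Clarkson and D. P. Woodruff, "Input sparsity and hardness for robust subspace approximation," *FOCS*, 2015.

[7] V. Bhattiprolu, "Inapproximability of L1→L2 subspace distortion," arXiv:2611.22531, 2026.

[8] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," *Mathematika*, vol. 48, 2001.

[9] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103, 2024.

[10] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet, "A direct formulation for sparse PCA using semidefinite programming," *SIAM Rev.*, vol. 49, 2007.

[11] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, 1975.

[12] S. B. Hopkins and S. Tiegel, "Algorithms with polynomially-improved approximation factors for the 2→q norm, and applications," arXiv:2605.25303, 2026.

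[13] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," *Inf. Inference*, vol. 3, 2014.

[14] B. Barak, J. A. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," *STOC*, 2014.

[15] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409, 2024.

[16] P. Raghavendra and D. Steurer, "Integrality gaps for strong SDP relaxations of Unique Games," *FOCS*, 2009.

[17] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

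[20] S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman, *Asymptotic Geometric Analysis, Part I*, Ch. 5. AMS, 2015.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
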